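# The price of the lattice in online principal curves

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la perte supplémentaire subie lorsque les sommets d'une courbe principale sont choisis parmi $p$ points fixés à l'avance. La dimension $d\ge2$, la longueur maximale et le rayon des données sont fixés, et les sommets sont pris dans une boule de rayon double. Dans le pire cas, cette perte est d'ordre $p^{-1/d}$ pour une grille cubique. Pour des points aléatoires uniformes, elle est $O((\log p/p)^{2/(2d-1)})$ avec grande probabilité, et cet exposant est optimal.

**Mots-clés.** Courbes principales en ligne, Réseaux, Borne de regret.

**Abstract.** Algorithms for online principal curves output polygonal lines whose vertices belong to a lattice chosen in advance. We ask what this restriction costs, and whether another set of $p$ vertices would cost less. Fix a dimension $d\ge 2$, a length $L$ and a ball containing the data, and allow vertices in the ball of twice the radius. The price of a vertex set is the worst-case excess mean squared distance of its best polygonal line over the best curve, both of length at most $L$. We prove that the price of a cubic grid has exact order $p^{-1/d}$, and that no lattice of the same density has a smaller order. With high probability, $p$ uniform random points have price $O((\log p/p)^{2/(2d-1)})$, and no vertex set achieves a better exponent. As a consequence, the number of vertices required for a regret $O(\sqrt T)$ against all curves of length at most $L$ is $T^{(2d-1)/4+o(1)}$, whereas a grid requires order $T^{d/2}$.

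**Keywords.** Online principal curves, Lattices, $\varepsilon$-nets, Regret bound.

## 1 Introduction

Principal component analysis summarizes a cloud of observations by a straight line. Hastie and Stuetzle [3] replaced the line by a curve, and Kégl, Krzyżak, Linder and Zeger [4] proposed to choose this curve by minimizing the mean squared distance to the data under a length constraint.

Li, Guedj and Loustau [1] brought the latter definition to the online setting, using the quasi-Bayesian algorithm of Audibert [6]; see also [2]. Their learner fixes $p$ points of a lattice of spacing $\Delta$ and predicts with polygonal lines joining these points. Biau and Fischer [5] use similar classes in the batch setting. The regret bounds of [1, 2] compare the learner with the best *lattice* line. Against the principal curve itself, an approximation error is paid in addition at every round. How large is this error, and is a lattice the right place to put the $p$ points?

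For clustering, the corresponding question is easy. An optimal center is the mean of its cell, so rounding it costs $O(\Delta^2)=O(p^{-2/d})$. No set does better, since every set of $p$ points leaves a hole of radius of order $p^{-1/d}$.

For curves, rounding also consumes length. Approximating a curve by $k$ segments costs $O(1/k)$ by [4]. Shrinking this line so that it can be rounded within the length budget costs $O(k\Delta)$, for a total of $O(\sqrt\Delta)$. We have found in the literature no better bound, no lower bound, and no study of other vertex sets.

We show that the true price of the grid is of order $\Delta$, that random points are polynomially better, and that their exponent is optimal. In the plane, the two rates are $p^{-1/2}$ and $p^{-2/3+o(1)}$. The argument has two parts:

1. **Rounding under an exact length budget.** The Lagrange multiplier of the constraint is the value of a unit of length. It also controls the total curvature of an optimal curve, as shown by Lu and Slepčev [7] and Delattre and Fischer [8]. We round each vertex inside a cylinder adapted to the local turning angle, and then adjust the length with the two endpoints.
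2. **Curves that a small set cannot follow.** An empty region near the optimal curve proves nothing, because a polygonal line can cheaply shift sideways to a richer region. We construct optimal curves that oscillate randomly at several scales and defeat all such shifts simultaneously.

Several tools are borrowed. We use the balancing theorem of Bárány and Grinberg [9] and the $\varepsilon$-net theorem [10]. The fact that random points meet thin boxes which lattices miss is familiar from the Danzer problem [11, 12]. Boxes of length $h$ and width $h^2$ also govern the number of random points that a smooth curve can visit [13]. The telescoping of logarithmic densities in our lower bound is in the spirit of local entropy averages [14].

## 2 Notation

Fix $d\ge2$ and $R,L>0$. The letters $c,C$ denote positive constants depending only on $d,R,L$, which may change from line to line. Observations lie in the Euclidean ball $\mathbf B(R)\subset\mathbb R^d$. A *vertex set* is a nonempty finite set $\mathcal V\subset\mathbf B(2R)$, of cardinality $p$. The larger ball avoids boundary effects.

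Let $\mathcal F_L$ be the class of curves $\mathbf f$ of length $\mathcal L(\mathbf f)\le L$. Let $\mathcal F_L(\mathcal V)\subset \mathcal F_L$ consist of the polygonal lines with vertices in $\mathcal V$ and any number of segments, possibly zero. The loss is
$$\ell(\mathbf f,x)=\min_s|\mathbf f(s)-x|^2,\qquad \ell(\mathbf f,\mu)=\int\ell(\mathbf f,x)\,d\mu(x).$$
The *price* of $\mathcal V$ is
$$G(\mathcal V)=\sup_\mu\Big\{\min_{\mathbf g\in\mathcal F_L(\mathcal V)}\ell(\mathbf g,\mu)-\inf_{\mathbf f\in\mathcal F_L}\ell(\mathbf f,\mu)\Big\},$$
where $\mu$ ranges over the probability measures on $\mathbf B(R)$. Finitely supported measures give the same supremum, because $\ell(\mathbf f,\mu)^{1/2}$ is 1-Lipschitz in $\mu$ for the quadratic Wasserstein distance.

An online learner on $\mathcal V$ draws $\hat{\mathbf f}_t\in\mathcal F_L(\mathcal V)$ before seeing $x_t$. The minimax regret against all curves is
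$$\mathcal R_T(\mathcal V)=\inf_{\text{learners}}\ \sup_{x_1,\dots,x_T\in\mathbf B(R)}\Big\{\sum_{t=1}^T\mathbb E\,\ell(\hat{\mathbf f}_t,x_t)-\inf_{\mathbf f\in\mathcal F_L}\sum_{t=1}^T\ell(\mathbf f,x_t)\Big\}.$$

We bound it with the following standard chaining procedure, as in [16]. Here the distance between two lines is $\sup_{x\in\mathbf B(R)}|\ell(\mathbf f,x)-\ell(\mathbf g,x)|$.

> **Algorithm 1.** Chained exponential weights on a vertex set
>
> 1. **Input:** $\mathcal V$ and $T$.
> 2. **Initialization:** for $j=0,1,\dots$, take a maximal set $\mathcal N_j\subset\mathcal F_L(\mathcal V)$ with mutual distances greater than $9R^22^{-j}$, until every loss function is represented. Attach each element of $\mathcal N_{j+1}$ to a nearest element of $\mathcal N_j$. Each node gives equal weights to its children.
> 3. **For** $t=1,\dots,T$: descend from the root according to the weights, and output the leaf reached. Observe $x_t$. Each node updates its exponential weights, charging each child the expected loss of a descent from that child.

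## 3 Price of a vertex set and regret bounds

Our first result concerns the vertex sets of [1].

**Theorem 1.** *For all sufficiently small $\Delta$, the grid $\mathcal V=\Delta\mathbb Z^d\cap\mathbf B(2R)$ satisfies*
$$c\,\Delta\le G(\mathcal V)\le C\,\Delta .$$
*The lower bound holds for every vertex set contained in a translate of a lattice of covolume $\Delta^d$.*

The price of the grid is thus of order $p^{-1/d}$. Random points do better.

**Theorem 2.** *Let $\mathcal V$ consist of $p$ independent uniform points of $\mathbf B(2R)$, with $p$ sufficiently large. With probability at least $1-1/p$,*
$$G(\mathcal V)\le C\Big(\frac{\log p}{p}\Big)^{2/(2d-1)}.$$
*The bound is achieved by lines with at most $C(p/\log p)^{1/(2d-1)}$ segments.*

One draw of $\mathcal V$ works for all distributions, so the data may be chosen with knowledge of $\mathcal V$. The length constraint is respected exactly.

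**Theorem 3.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending also on $d,R,L$, such that every vertex set of cardinality $p$ satisfies*
$$G(\mathcal V)\ge c_\varepsilon\,p^{-2/(2d-1)-\varepsilon}.$$

**Corollary 4.** *Every vertex set satisfies*
$$T\,G(\mathcal V)\le\mathcal R_T(\mathcal V)\le T\,G(\mathcal V)+C\sqrt T .$$
*For each sufficiently large constant $A$, the least cardinality of a vertex set with $\mathcal R_T(\mathcal V)\le A\sqrt T$ is $T^{(2d-1)/4+o(1)}$ as $T\to\infty$. Among cubic grids, it is of order $T^{d/2}$.*

The lower bounds apply to every learner on $\mathcal V$, and in particular to the algorithm of [1] with any prior and any temperature. Theorems 2 and 3 determine the optimal exponent but leave a factor $p^{o(1)}$ open. We make no claim about running time.

## 4 Proofs

### 4.1 First-order conditions

**Lemma 1.** *Let $y_0,\dots,y_n$ be the vertices of a line of length $L$. Let $u_1,\dots,u_n$ satisfy $\langle u_i,y_i-y_{i-1}\rangle=|y_i-y_{i-1}|$, and put $u_0=u_{n+1}=0$. Suppose that points $x_i$, masses $m_i\ge0$ and a number $\lambda\ge0$ satisfy*
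$$2m_i(x_i-y_i)=\lambda(u_i-u_{i+1}),\qquad 0\le i\le n.\tag{1}$$
*Then, for all $z_0,\dots,z_n$,*
$$\sum m_i|x_i-z_i|^2=\sum m_i|x_i-y_i|^2+\sum m_i|z_i-y_i|^2+\lambda\Big(L-\sum_{i=1}^n\langle u_i,z_i-z_{i-1}\rangle\Big).$$

*Proof.* Expand the squares around $y_i$, insert (1), and sum by parts. ∎

**Lemma 2.** *Let $\mu$ be a finitely supported probability measure on $\mathbf B(R)$, let $k\ge1$ be an integer, and put $h=L/k$. There are $\lambda\ge0$, unit vectors $v_1,\dots,v_k$ and points $P_j=P_0+h(v_1+\dots+v_j)\in\mathbf B(R+Ch)$ with the following properties. Put*
$$v_0=v_{k+1}=0,\qquad e_j=v_j-v_{j+1},\qquad \Theta=\sum_{j=0}^k|e_j|\in[2,2k].$$
*Then $\lambda\Theta\le4R$. Moreover, every line $\mathbf g$ with vertices $Q_j=P_j+o_j$, where $|o_j|\le h/4$, satisfies*
$$\ell(\mathbf g,\mu)\le\inf_{\mathcal F_L}\ell(\cdot,\mu)+Ch^2-\lambda S,\qquad \mathcal L(\mathbf g)\le L+S+E.\tag{2}$$
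*Here, with $\pi_j$ the orthogonal projection on $v_j^\perp$,*
$$S=\sum_{j=0}^k\langle e_j,o_j\rangle,\qquad E=\frac1h\sum_{j=1}^k|\pi_j(o_j-o_{j-1})|^2 .$$

*Proof.* Minimize $\sum m_i|x_i-y_i|^2$ over all orderings $x_0,\dots,x_n$ of the atoms of $\mu$, with masses $m_i$, and all points $y_i$ with $\sum|y_i-y_{i-1}|\le L$. Ordering the projections of the atoms along a curve shows that the minimum is $\inf_{\mathcal F_L}\ell(\cdot,\mu)$. By projection on the ball, we may take $y_i\in\mathbf B(R)$.

For a fixed ordering the problem is convex and strictly feasible. Its optimality conditions give (1), with $u_i$ a subgradient of the norm at $y_i-y_{i-1}$. If the constraint is slack, then $\lambda=0$, and we prolong the line inside the ball through atoms of mass zero until its length is $L$. In both cases, (1) gives
$$\lambda\sum_i|u_i-u_{i+1}|\le4R.$$

Let $\gamma:[0,L]\to\mathbf B(R)$ parametrize this line by arclength. The mean $\bar u_j$ of $\gamma'$ on $[(j-1)h,jh]$ is a convex combination of the directions $u_i$ of the segments that meet this block in positive length.

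The Bárány–Grinberg theorem [9] states that, if sets $C_1,C_2,\dots$ in the unit ball of $\mathbb R^d$ each have $0$ in their convex hull, one can select an element of each so that all partial sums have norm at most $2d$. We may therefore select a segment $i_j$ in each block so that the partial sums of $u_{i_j}-\bar u_j$ have norm at most $4d$. Put $v_j=u_{i_j}$ and $P_0=\gamma(0)$. Then $|P_j-\gamma(jh)|\le4dh$. Since $i_1\le\dots\le i_k$, the triangle inequality gives $\lambda\Theta\le4R$.

Let $j(i)=\#\{j:i_j\le i\}$ and $z_i=Q_{j(i)}$. The arclength parameter of $y_i$ is within $h$ of $j(i)h$, so $|z_i-y_i|\le Ch$. Furthermore,
$$\sum_i\langle u_i,z_i-z_{i-1}\rangle=\sum_j\langle v_j,Q_j-Q_{j-1}\rangle=L+S.$$
As $z_i$ lies on $\mathbf g$, Lemma 1 gives the first inequality in (2). For the second, note that $\langle v_j,Q_j-Q_{j-1}\rangle\ge h/2$, and apply $\sqrt{a^2+b^2}\le a+b^2/(2a)$ to each segment. ∎

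It remains to choose $Q_j\in\mathcal V$ so that $S\le-E$ while $|S|$ stays small.

### 4.2 Upper bounds

**Proof of the upper bound in Theorem 1.** Apply Lemma 2 with $k=\lceil\Delta^{-1/2}\rceil$, and put $r=\sqrt d\,\Delta$. Every ball of radius $r$ contains a point of $\Delta\mathbb Z^d$.

For $j<k$, use a ball centered at $P_j\pm re_j/|e_j|$, or at $P_j$ if $e_j=0$. This gives $|o_j|\le2r$ and lets us prescribe the weak sign of $\langle e_j,o_j\rangle$. Choosing it opposite to that of the running sum, we obtain
$$\Big|\sum_{j<k}\langle e_j,o_j\rangle\Big|\le4r.$$

Take $Q_k$ within $r$ of $P_k-\tau v_k$. Whatever the value of $\tau$, we have $E\le E_0:=16kr^2/h\le C\Delta$. The choice $\tau=E_0+5r$ gives $-C\Delta\le S\le-E$. For small $\Delta$, all the $Q_j$ lie in $\mathbf B(2R)$ and all $|o_j|\le h/4$. Since $\lambda\le2R$, (2) concludes the proof. ∎

We turn to random points. For a unit vector $u$, let $\pi_u$ be the projection on $u^\perp$, and set
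$$\mathrm{Cyl}(a,u;\xi,w)=\{a+z:\ |\langle z,u\rangle|\le\xi,\ |\pi_uz|\le w\},\qquad \rho=\min\{1/8,(4000L)^{-1/2}\}.$$

**Lemma 3.** *Let $k=\lfloor c_1(p/\log p)^{1/(2d-1)}\rfloor$, with $c_1$ a sufficiently small constant, and let $h=L/k$. For large $p$, with probability at least $1-1/p$, the set $\mathcal V$ of Theorem 2 has both of the following properties.*

*(a) It meets every cylinder contained in $\mathbf B(2R)$ with $\xi w^{d-1}\ge\rho^dh^{2d-1}$.*

*(b) For all $a,a'\in\mathbf B(3R/2)$, all unit vectors $u,u'$ and all $|\tau|\le h/10$, it contains points $a+o$ and $a'+o'$ with*
$$|o|,|o'|\le h/4,\qquad |\pi_uo|,|\pi_{u'}o'|\le2h^{3/2},\qquad |\langle u',o'\rangle-\langle u,o\rangle-\tau|\le2h^2 .$$

*Proof.* We have $ph^{2d-1}\ge K\log p$, where $K$ can be made arbitrarily large by decreasing $c_1$. Split $\mathcal V$ into independent halves $\mathcal V_1,\mathcal V_2$.

By the $\varepsilon$-net theorem [10], for a class of VC dimension $\nu$, the probability that $n\ge8/\varepsilon$ independent points miss some member of probability at least $\varepsilon$ is at most $2(2n+1)^\nu2^{-\varepsilon n/2}$. Cylinders have finite VC dimension, being defined by three inequalities of degree at most two. For large $K$, the set $\mathcal V_1$ therefore satisfies (a) with probability at least $1-1/(2p)$.

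Condition on such a $\mathcal V_1$, and fix the parameters in (b). Since $d\ge2$, we have $h^{3d/2}\ge h^{2d-1}$. Hence $\mathcal V_1$ has a point $a+o^{(i)}$ in each cylinder
$$\mathrm{Cyl}(a+4ih^{3/2}u,\,u;\,h^{3/2},h^{3/2}),\qquad 1\le i\le h^{-1/2}/40 .$$
The numbers $t_i=\langle u,o^{(i)}\rangle$ are at least $2h^{3/2}$ apart. The cylinders
$$\mathrm{Cyl}(a'+(t_i+\tau)u',\,u';\,h^2,h^{3/2})$$
are thus disjoint, with total volume at least $ch^{3d/2}\ge ch^{2d-1}$. The set $\mathcal V_2$ misses their union with probability at most $p^{-cK}$.

If it meets the union, we obtain (b) with the stronger bounds $h/5+3h^{3/2}$, $h^{3/2}$ and $h^2$. Take a union bound over an $h^3$-net of the parameters, which has at most $p^C$ elements. Passing to arbitrary parameters changes each quantity by $O(h^3)$, and (b) follows. ∎

**Proof of Theorem 2.** Assume (a) and (b). Apply Lemma 2 to an arbitrary finitely supported $\mu$, with the value of $k$ from Lemma 3. For $1\le j<k$, put
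$$\alpha_j=\max\{|e_j|,h\},\qquad \xi_j=\rho h\,(h/\alpha_j)^{1-1/d},\qquad w_j=\alpha_j\xi_j=\rho h^2(\alpha_j/h)^{1/d}.$$
Then $\xi_jw_j^{d-1}=\rho^dh^{2d-1}$, $\xi_j\le h/8$ and $w_j\le2h^{3/2}$.

We have $\pi_{j+1}v_j=\pi_{j+1}e_j$ and $\langle e_j,v_j\rangle=|e_j|^2/2$. Hence every $z\in\mathrm{Cyl}(0,v_j;\xi_j,w_j)$ satisfies
$$|\pi_jz|,\ |\pi_{j+1}z|\le2w_j,\qquad |\langle e_j,z\rangle|\le2|e_j|w_j .$$
By (a), we may choose $Q_j\in\mathcal V$ in the translate of this cylinder centered at $P_j\pm2w_je_j/|e_j|$, or at $P_j$ if $e_j=0$. Then
$$|o_j|\le h/4,\qquad |\pi_jo_j|,\ |\pi_{j+1}o_j|\le4w_j.$$
The term $\langle e_j,o_j\rangle$ has a prescribed weak sign and modulus at most $16h^{3/2}$. Balancing the signs as before, we make $S'=\sum_{0<j<k}\langle e_j,o_j\rangle$ satisfy $|S'|\le16h^{3/2}$.

The endpoints will be supplied by (b), with $(a,u)=(P_0,v_1)$ and $(a',u')=(P_k,v_k)$. Whatever the value of $\tau$, we will then have
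$$E\le E_0:=16h^2+\frac{64}h\sum_jw_j^2 .$$
Since $\alpha_j/h\ge1$ and $2/d\le1$,
$$\frac1h\sum_jw_j^2=\rho^2h^3\sum_j(\alpha_j/h)^{2/d}\le\rho^2h^2\sum_j\alpha_j\le\rho^2h^2(\Theta+L).$$
Thus $E_0\le Ch^2\Theta$. As $\Theta\le2L/h$, we also have $E_0\le128\rho^2Lh+Ch^2\le h/20$ for small $h$.

We may therefore apply (b) with $\tau=-S'-E_0-2h^2$. Since $S=S'+\langle v_k,o_k\rangle-\langle v_1,o_0\rangle$, this gives
$$-E_0-4h^2\le S\le-E_0 .$$
By (2), the resulting line has length at most $L$, and its excess loss is at most $Ch^2+C\lambda\Theta h^2\le Ch^2$. ∎

### 4.3 Distributions that prescribe a curve

Fix a polygonal line $A_0,\dots,A_n$ of length $L$ in $\mathbf B(R/2)$ with three properties:

- its sides have equal length;
- non-consecutive vertices are farther apart than this length;
- the middle third of the first side meets no other side.

Sufficiently short equal chords along a smooth simple arc longer than $L$ provide such a line. Visiting its vertices in any order other than the natural one or its reverse takes length greater than $L$.

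We may rotate this configuration about the center of the ball and translate it by at most $R/4$. The constants below do not depend on its position. After a fixed change of unit, choose orthonormal coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $A_0=(-1,0)$ and $A_1=(2,0)$.

A *profile* is a $C^1$, piecewise $C^2$ map $\phi:[0,1]\to\mathbb R^{d-1}$ such that $\phi$ and $\phi'$ vanish at $0$ and $1$. We extend it by zero and write $D=\|\phi''\|_\infty$. Function norms are taken on $[0,1]$.

**Lemma 4.** *There is $c_0>0$ with the following property. If $G(\mathcal V)\le c_0$ and $\phi$ is a profile with $D\le c_0$, then some $\mathbf g=(a,y)\in\mathcal F_L(\mathcal V)$, parametrized at constant speed on $[-1,L-1]$, satisfies*
$$\|a-\mathrm{id}\|_\infty+\|y-\phi\|_\infty+\|y'-\phi'\|_2\le C\delta,\qquad \delta:=\sqrt{G(\mathcal V)}+D\|\phi'\|_\infty+\|\phi\|_\infty .$$

*Proof.* Let $u_1,\dots,u_n$ be the unit directions of the sides, and put $u_0=u_{n+1}=0$. We choose a small constant $\lambda\le1/2$ first, and $c_0$ afterwards. Set
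$$x_i=A_i+\tfrac\lambda2(u_i-u_{i+1}),\qquad \psi=-2\lambda\phi'',\qquad \mu=\sum_{i=0}^n\delta_{x_i}+\frac14\int_0^1\delta_{(s,\psi(s))}\,ds,$$
where $\delta_x$ is the Dirac mass at $x$. The measure $\mu$ has constant total mass and is supported in the data ball. Let $\mathbf g$ minimize $\ell(\cdot,\mu)$ over $\mathcal F_L(\mathcal V)$, and write
$$H=\sum|x_i-A_i|^2\in[\lambda^2/2,(n+1)\lambda^2],\qquad H'=H+\tfrac14\|\psi\|_2^2 .$$
Note that $\|\phi\|_\infty\le\|\phi'\|_\infty\le D$, so $\|\phi'\|_\infty^2\le\delta$.

*Step 1: a competitor.* Start at $A_0$ and move with velocity $(\sqrt{1-|\phi'|^2},\phi')$ during $[-1,2]$. The abscissa falls short of that of $A_1$ by
$$\omega=\int\big(1-\sqrt{1-|\phi'|^2}\big)\le\tfrac12\|\phi'\|_2^2+\tfrac12\delta^2.$$
Continue along the remaining sides translated by $(-\omega,0)$. This curve has length $L$. By Lemma 1, its loss on the atoms is at most $H+n\omega^2+\lambda\omega$. Its loss on the rest of $\mu$ is at most
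$$\tfrac14(\omega^2+\|\phi-\psi\|_2^2)=\tfrac14(\omega^2+\|\phi\|_2^2+\|\psi\|_2^2)-\lambda\|\phi'\|_2^2,$$
by integration by parts. The definition of $G$ now gives
$$\ell(\mathbf g,\mu)\le H'-\tfrac\lambda2\|\phi'\|_2^2+C\delta^2 .\tag{3}$$

*Step 2: localization.* By (3), $\ell(\mathbf g,\mu)\le H+Cc_0\le2H$. A point $z_i=\mathbf g(t_i)$ nearest to $x_i$ is therefore within $(1+\sqrt{2n+2})\lambda$ of $A_i$. For small $\lambda$, the length constraint forces $t_0\le\dots\le t_n$, after reversing $\mathbf g$ if necessary.

Let $U=u_i$ on $(t_{i-1},t_i)$ and $U=0$ elsewhere. Put
$$Z^2=\sum|z_i-A_i|^2,\qquad W=\int_{-1}^{L-1}\big(1-\langle U,\mathbf g'\rangle\big).$$
The integrand is nonnegative because $|\mathbf g'|\le1$. By Lemma 1, the loss of $\mathbf g$ on the atoms equals $H+Z^2+\lambda W$. Hence $Z^2+W\le Cc_0$.

The parameter intervals outside $[t_0,t_n]$ have total length at most $W$, and $|\mathbf g'-u_i|^2\le2(1-\langle u_i,\mathbf g'\rangle)$. It follows that
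$$\int_{t_0}^{t_1}|y'|^2\le2W,\qquad |a(t)-t|\le Z+2W\quad(t_0\le t\le t_1).\tag{4}$$
It also follows that $\mathbf g([t_{i-1},t_i])$ lies within $C(Z+\sqrt W)$ of the $i$-th side, and that the two remaining arcs lie within $Z+W$ of $A_0$ and $A_n$. For small $c_0$, we conclude that $[0,1]\subset[t_0,t_1]$, and that the point of $\mathbf g$ nearest to $(s,\psi(s))$ has its parameter in $[t_0,t_1]$.

*Step 3: the continuous part of $\mu$.* Let $s\in[0,1]$ and $t\in[t_0,t_1]$. From (4) and $|\psi|\le D$,
$$|\mathbf g(t)-(s,\psi(s))|^2\ge|\psi(s)|^2-2\langle y(s),\psi(s)\rangle-(Z+2W)^2+\tfrac12(t-s)^2-2D|y(t)-y(s)| .$$
Split the integral of $|y'|$ between $s$ and $t$ according to whether $4D|y'|\le|t-s|$. This gives
$$2D|y(t)-y(s)|\le\tfrac12(t-s)^2+2D\int_{t_0}^{t_1}|y'(\tau)|\,\mathbf 1\{|\tau-s|<4D|y'(\tau)|\}\,d\tau .$$
The last term does not depend on $t$. Its integral in $s$ is at most $16D^2\int_{t_0}^{t_1}|y'|^2\le32D^2W$.

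Minimize in $t$, integrate in $s$, and add the loss on the atoms. After an integration by parts,
$$\ell(\mathbf g,\mu)\ge H'+\tfrac12Z^2+\lambda\Big(W-\int\langle y',\phi'\rangle\Big)-8D^2W-2W^2 .\tag{5}$$

*Step 4: comparison.* By (4),
$$\Omega:=W-\int\langle y',\phi'\rangle+\tfrac12\|\phi'\|_2^2\ \ge\ \tfrac12\int_{t_0}^{t_1}|y'-\phi'|^2 .$$
Also by (4), $|\int\langle y',\phi'\rangle|\le W/2+\|\phi'\|_2^2$. Hence $\Omega\le Cc_0$ and $W\le2\Omega+\|\phi'\|_2^2$. Comparing (3) and (5) yields
$$\tfrac12Z^2+\lambda\Omega\le C\delta^2+8D^2W+2W^2\le C\delta^2+16(D^2+\Omega)\,\Omega .$$
For small $c_0$, the last term is absorbed on the left. Thus $Z^2+\Omega\le C\delta^2$ and $W\le C\delta$. This bounds $\|y'-\phi'\|_2$, and (4) bounds $\|a-\mathrm{id}\|_\infty$. Finally, $|y(t_0)-\phi(t_0)|\le Z$, and integrating $y'-\phi'$ from $t_0$ bounds $\|y-\phi\|_\infty$. ∎

### 4.4 Lower bounds

Let $\chi(s)=\sin^2(\pi s)$. By compactness, there is $c>0$ such that
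$$\int_J|\chi'-b|\ge c\quad\text{for every }b\in\mathbb R\text{ and every interval }J\text{ of length }1/3.\tag{6}$$

**Proof of the lower bound in Theorem 1.** By Minkowski's theorem, the dual lattice has a nonzero vector of norm at most $C/\Delta$. Hence $\mathcal V$ lies in parallel hyperplanes separated by at least $\Delta'=c\Delta$. Position the configuration so that the first lateral coordinate $y_1$ is normal to these hyperplanes. We may assume $G(\mathcal V)\le c_0$.

Let $\beta$ be a small constant. For small $\Delta$, choose $h$ with $1/h\in\mathbb N$ and $\Delta'/16\le\beta h^2\le\Delta'/4$. Apply Lemma 4 to
$$\phi(s)=(\beta h^2\chi(s/h),0,\dots,0).$$

Consider a period $J$ of $\phi$. If two vertices of $\mathbf g$ with parameters in $J$ lie in different hyperplanes, then
$$\int_J|y_1'-\phi_1'|\ge\Delta'-2\beta h^2\ge2\beta h^2.$$
Otherwise, $J$ splits into at most three intervals on which $y_1'$ is constant, and (6) gives $\int_J|y_1'-\phi_1'|\ge c\beta h^2$. Summing over the periods,
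$$c\beta h\le\|y'-\phi'\|_2\le C\big(\sqrt{G(\mathcal V)}+\beta^2h+\beta h^2\big),$$
with constants independent of $\beta$. Fixing $\beta$ small, we obtain $G(\mathcal V)\ge c\beta^2h^2\ge c\Delta$ for all small $\Delta$. ∎

**Proof of Theorem 3.** Fix an integer $I\ge2$. In this proof, constants may also depend on $I$. For a large integer $M$, put $h_i=M^{-i}$ and $\sigma=M^{-I-1}$. We shall prove that
$$G(\mathcal V)\le(\sigma/M)^2\quad\Longrightarrow\quad p\ge c\,M^{(2d-1)I-1}.\tag{7}$$
Taking the smallest admissible $M$ for which the conclusion fails then gives
$$G(\mathcal V)\ge c\,p^{-(2I+4)/((2d-1)I-1)},$$
and the theorem follows by choosing $I$ large. Assume the hypothesis of (7).

*Step 1: local densities.* For $0\le i\le I$, define
$$\|(s,y)\|_i=\frac{|s|+|y|/\sigma}{h_i},\qquad F_i(z)=\sum_{v\in\mathcal V}(1+\|z-v\|_i)^{-d-1},\qquad \Phi_i=\log F_i .$$
The function $\Phi_i$ is $(d+1)$-Lipschitz for $\|\cdot\|_i$, and $\Phi_{i+1}\le\Phi_i$.

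We have $\int F_0(0,\zeta)\,d\zeta\le Cp\sigma^{d-1}$. By translating the configuration and its coordinates laterally by at most $R/4$, we may thus arrange that
$$F_0(0)\le Cp\,\sigma^{d-1}.\tag{8}$$

If a set $K$ has $\|\cdot\|_i$-diameter at most a constant $C'\ge1$, then
$$\int_KF_{i+1}/F_i\le C\sigma^{d-1}h_{i+1}^d .\tag{9}$$
To see this, fix $z_0\in K$, so that $F_i\ge cF_i(z_0)$ on $K$. It suffices to check, for each $v$, that
$$\int_K(1+\|z-v\|_{i+1})^{-d-1}dz\le C\sigma^{d-1}h_{i+1}^d\,(1+\|z_0-v\|_i)^{-d-1}.$$
If $\|z_0-v\|_i\le2C'$, integrate over all of $\mathbb R^d$. Otherwise, use $\|z-v\|_{i+1}\ge M\|z_0-v\|_i/2$ and $\mathrm{vol}(K)\le C\sigma^{d-1}h_i^d$.

*Step 2: a random profile.* The *cells of level $i$* are the $M^i$ intervals of length $h_i$ partitioning $[0,1]$. Attach independent uniform vectors $\omega_J\in[1,2]^{d-1}$ to the cells of levels $1,\dots,I$. Set
$$\phi_i(s)=\sigma h_i\,\chi(s/h_i)\,\omega_J\quad(s\in J,\ J\text{ of level }i),\qquad \phi_{\le i}=\phi_1+\dots+\phi_i,\qquad \phi=\phi_{\le I}.$$
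Every realization satisfies $\|\phi\|_\infty\le C\sigma/M$, $\|\phi'\|_\infty\le C\sigma$ and $D\le C/M$. For every realization, Lemma 4 therefore provides a line $\mathbf g=(a,y)$ whose offset $o=y-\phi$ satisfies
$$\|a-\mathrm{id}\|_\infty+\|o\|_\infty+\|o'\|_1\le C\sigma/M .\tag{10}$$
Write $V_J=\int_J|o'|$.

*Step 3: no offset finds unusually dense regions.* Fix $1\le i<I$. For a cell $J$ of level $i$ and a fixed $q\in\mathbb R^{d-1}$, let
$$X_J(q)=\frac1{h_i}\int_J(\Phi_{i+1}-\Phi_i)\big(s,\phi_{\le i}(s)+q\big)\,ds .$$
Since $\log\chi$ is integrable on $[0,1]$, Jensen's inequality gives
$$e^{X_J(q)}\le\frac C{h_i}\int_J\chi(s/h_i)^{d-1}\,\frac{F_{i+1}}{F_i}\big(s,\phi_{\le i}(s)+q\big)\,ds .$$

Condition on the levels $1,\dots,i-1$ and integrate in $\omega_J$. The map $\omega_J\mapsto\phi_{\le i}(s)+q$ has Jacobian $(\sigma h_i\chi(s/h_i))^{d-1}$. As $s$ and $\omega_J$ vary, the points $(s,\phi_{\le i}(s)+q)$ sweep out a set of bounded $\|\cdot\|_i$-diameter. By (9),
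$$\mathbb E\big[e^{X_J(q)}\,\big|\,\phi_1,\dots,\phi_{i-1}\big]\le CM^{-d}.\tag{11}$$

Put $N=M^i$ and $\eta=\sigma h_{i+1}$, so that $N\eta=\sigma/M$. List the cells of level $i$ from left to right as $J_1,\dots,J_N$. Let $\mathcal Q_i$ be the set of sequences $q_1,\dots,q_N\in\eta\mathbb Z^{d-1}$ with
$$|q_1|+\sum_{r<N}|q_{r+1}-q_r|\le C_1N\eta .$$
We choose the constant $C_1$ so that, for every offset satisfying (10), rounding its values at the left endpoints of the cells produces a member of $\mathcal Q_i$.

A member of $\mathcal Q_i$ is encoded by its first term and its increments. After division by $\eta$, these form a vector of $\mathbb Z^{N(d-1)}$ of $\ell^1$-norm at most $CN$. Hence $|\mathcal Q_i|\le e^{CN}$. Define
$$Y_i=\max_{q\in\mathcal Q_i}\frac1N\sum_{r=1}^NX_{J_r}(q_r).$$
For fixed $q$, the summands are independent given the coarser levels. By (11) and Jensen's inequality,
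$$\mathbb EY_i\le\frac1N\log\big(|\mathcal Q_i|\,(CM^{-d})^N\big)\le C-d\log M .$$
We can therefore fix a realization of $\phi$ with
$$\sum_{i=1}^{I-1}Y_i\le C-d(I-1)\log M.$$

Take the corresponding line $\mathbf g$. At level $i$, let $q\in\mathcal Q_i$ be its rounded offset. For $s\in J_r$,
$$|y(s)-\phi_{\le i}(s)-q_r|\le C\eta+V_{J_r}.$$
The Lipschitz property and (10) give
$$\int_0^1(\Phi_{i+1}-\Phi_i)(s,y(s))\,ds\le Y_i+\frac CN\sum_r\Big(1+\frac{V_{J_r}}\eta\Big)\le Y_i+C .$$
Moreover, $\Phi_1(s,y(s))\le\Phi_0(s,y(s))\le\Phi_0(0)+C$. Summing over $i$ and using (8), we obtain
$$\int_0^1\Phi_I(s,y(s))\,ds\le\log\big(p\,\sigma^{d-1}M^{-d(I-1)}\big)+C .\tag{12}$$

*Step 4: the line has vertices in most cells.* Call a cell $J$ of level $I$ *empty* if it contains no parameter of a vertex of $\mathbf g$. On such a cell $y'$ is constant, and $\phi_{\le I-1}'$ oscillates by at most $C\sigma/M$. Hence (6) gives $V_J\ge c\sigma h_I$ for large $M$. By (10), the empty cells have total length at most $C/M$.

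On these cells $\Phi_I(s,y(s))\ge-C\log M$, since some vertex of $\mathbf g$ lies within distance $L+1$ of $(s,y(s))$. Their contribution to the integral in (12) is thus at least $-C$.

If $J$ contains the parameter $t$ of a vertex, then for all $s\in J$,
$$|s-a(t)|\le Ch_I,\qquad |y(s)-y(t)|\le C\sigma h_I+V_J .$$
This vertex alone gives $\Phi_I(s,y(s))\ge-C(1+V_J/(\sigma h_I))$. By (10), the nonempty cells also contribute at least $-C$.

Comparing with (12), we get
$$p\ge c\,\sigma^{-(d-1)}M^{d(I-1)}=c\,M^{(2d-1)I-1},$$
which is (7). ∎

### 4.5 Regret

**Proof of Corollary 4.** Draw the $x_t$ independently from a probability measure $\mu$. The expected loss of any learner is at least $\min_{\mathcal F_L(\mathcal V)}\ell(\cdot,\mu)$ per round. The expected cumulative loss of the best curve in hindsight is at most $T\inf_{\mathcal F_L}\ell(\cdot,\mu)$. This proves the lower bound.

For the upper bound, sample a curve in $\mathbf B(2R)$ at arclength steps $\varepsilon$ and round the samples to $\varepsilon\mathbb Z^d$. There are at most $e^{C/\varepsilon}$ possible outcomes, and each determines the loss function up to $C\varepsilon$. Thus $\log|\mathcal N_j|\le C2^j$ in Algorithm 1.

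In each round, the losses of the children of a node of depth $j$ lie in an interval of length $C2^{-j}$. Suitably tuned exponential weights over $N$ experts, with losses of range $r$, have regret at most $r\sqrt{(T/2)\log N}$ [15, Theorem 2.2]. The node therefore has regret at most $C2^{-j/2}\sqrt T$ against each of its children.

Summing along a branch bounds the regret against $\mathcal F_L(\mathcal V)$ by $C\sqrt T$. Passing to $\mathcal F_L$ adds at most $T\,G(\mathcal V)$, by the definition of $G$ applied to the empirical measure. The statements on cardinality now follow from Theorems 1–3. ∎

## Bibliographie

[1] L. Li, B. Guedj and S. Loustau, *Courbes principales dans un contexte d'apprentissage en ligne*.

[2] B. Guedj and L. Li (2018), *Sequential learning of principal curves: summarizing data streams on the fly*, arXiv:1805.07418.

[3] T. Hastie and W. Stuetzle (1989), *Principal curves*, Journal of the American Statistical Association, 84:502–516.

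[4] B. Kégl, A. Krzyżak, T. Linder and K. Zeger (2000), *Learning and design of principal curves*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 22:281–297.

[5] G. Biau and A. Fischer (2012), *Parameter selection for principal curves*, IEEE Transactions on Information Theory, 58(3).

[6] J.-Y. Audibert (2009), *Fast learning rates in statistical inference through aggregation*, The Annals of Statistics, 37(4):1591–1646.

[7] X. Y. Lu and D. Slepčev (2014), *Average-distance problem for parameterized curves*, arXiv:1411.2673.

[8] S. Delattre and A. Fischer (2017), *On principal curves with a length constraint*, arXiv:1707.01326.

[9] I. Bárány and V. S. Grinberg (1981), *On some combinatorial questions in finite-dimensional spaces*, Linear Algebra and its Applications, 41:1–9.

[10] D. Haussler and E. Welzl (1987), *ε-nets and simplex range queries*, Discrete & Computational Geometry, 2:127–151.

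[11] Y. Solomon and B. Weiss (2014), *Dense forests and Danzer sets*, arXiv:1406.3807.

[12] F. Adiceam (2020), *Around the Danzer problem and the construction of dense forests*, arXiv:2010.06756.

[13] E. Arias-Castro, D. L. Donoho, X. Huo and C. A. Tovey (2005), *Connect the dots: how many random points can a regular curve pass through?*, Advances in Applied Probability, 37:571–603.

[14] M. Hochman and P. Shmerkin (2012), *Local entropy averages and projections of fractal measures*, Annals of Mathematics, 175:1001–1059.

[15] N. Cesa-Bianchi and G. Lugosi (2006), *Prediction, Learning, and Games*, Cambridge University Press.

[16] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz (2017), *Algorithmic chaining and the role of partial feedback in online nonparametric learning*, Conference on Learning Theory.
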